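# Square-Root Composition of Purely Private Learners on Weakly Dependent Feature Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

An organization that shares $K$ models, one for each block of features, ordinarily divides a pure differential privacy budget $\epsilon\le1$ into $K$ parts. We show that when the blocks are weakly dependent, each model can instead receive $\epsilon/\tilde O(\sqrt K)$, with no weakening of privacy.

Take any $K$ purely private learners, possibly adaptive, that have finite output sets and ignore the order of the records. We construct one algorithm that is $\epsilon$-differentially private on every dataset and, on i.i.d. data, reproduces their joint output up to small total variation distance. It uses twice as many records, and the sample size must be at least of order the output length divided by $\epsilon$. Additive statistics of the blocks must be sub-Gaussian, but only within a few hidden subpopulations, none of them rare.

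A second algorithm, for non-adaptive learners, needs only a bound on pairwise correlations and preserves exponentially likely events. Together they determine, up to logarithms, the sample complexity of privately learning one model per block from finite classes under each kind of dependence. Both algorithms take exponential time.

## 1 Introduction

A large hospital that wants to help a small one can send it trained models, provided that the models protect its patients. Under differential privacy (Dwork et al. 2006), the noise needed for this grows with the number of features. Guo et al. (2018) therefore proposed to split the features into $K$ blocks, train and transfer a private model on each block, and combine the models by stacking.

Their method scales block $k$ by a weight $q^{(k)}$, with $\sum_k q^{(k)}=1$. In effect, block $k$ receives the share $q^{(k)}$ of the budget. With equal weights, each model has $K$ times fewer features and $K$ times less budget, and the improvement in their bound is only inside a logarithm. Advanced composition would give each model about $\epsilon/\sqrt K$, but it yields only $(\epsilon,\delta)$-privacy. Under pure privacy, the linear cost is unavoidable in the worst case (Hardt and Talwar 2010).

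The worst case ignores what is special about feature splitting: the learners look at *different attributes* of each patient. We ask whether this can be exploited for arbitrary learners and unknown distributions. Our contributions, all for $\epsilon\le1$, are as follows.

- **A composition theorem** (Theorem 2). Consider order-invariant learners on $n$ records, with budgets $\epsilon_1,\dots,\epsilon_K$ and $e^I$ possible joint outputs. One purely private algorithm simulates them from $2n$ i.i.d. records with budget
$$\tilde O\Big(\sqrt{(\lambda+r)\textstyle\sum_k\epsilon_k^2}+\frac{I}{wn}\Big).$$
Here the population has at most $r$ hidden classes of mass at least $w$, and $\lambda\in[1,K]$ is a sub-Gaussian measure of dependence within a class. Only accuracy relies on these assumptions about the population.
- **Pairwise correlations suffice for a weaker simulation** (Theorem 3). For non-adaptive learners, a variance bound alone limits how much the probability of any event can grow.
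- **Matching lower bounds** (Theorem 5). For learning one model per block from finite classes, both constructions are optimal up to logarithms whenever they improve on dividing the budget. For the first, we prove this when $r=O(\lambda)$.

Section 2 reviews earlier work. Section 3 presents the algorithms and applies them to transfer learning. Section 4 proves optimality, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** A record is $\mathbf x=(x^{(1)},\dots,x^{(K)})$. Blocks may overlap, and each may contain the label. Records lie in a finite set whose size enters no bound. We write $\mathrm{dist}$ for the number of positions in which two datasets differ, and TV for total variation distance. Logarithms are natural.

## 2 Related Works

**1. Differential Privacy and Composition.**

**Definition 1.** (Dwork et al. 2006) *An algorithm $A$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\Pr(A(\mathcal D)\in S)\le e^\epsilon\Pr(A(\mathcal D')\in S)$ for all events $S$ whenever $\mathrm{dist}(\mathcal D,\mathcal D')\le1$.*

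Running $\epsilon_k$-DP algorithms in sequence is $\sum_k\epsilon_k$-DP. Square-root growth holds for approximate privacy (Dwork, Rothblum, and Vadhan 2010). We use one ingredient of that theory.

**Proposition 1.** (Bun and Steinke 2016, Proposition 3.3) *If two distributions satisfy $|\log(p(y)/p'(y))|\le\eta$ for all $y$, then $\sum_yp(y)^tp'(y)^{1-t}\le e^{t(t-1)\eta^2/2}$ for all $t\ge1$.*

Bun, Nissim, and Stemmer (2016) study learning many concepts on the same individuals. They show that linear growth is necessary for agnostic learning under pure privacy.

**2. Independent Attributes.** Binary product distributions can be estimated under pure privacy with polynomially fewer records than the means of general distributions require (Bun et al. 2019; Singhal 2023). Related gains hold for mean estimation under moment bounds (Kamath, Singhal, and Ullman 2020), and whenever a suitable robust estimator exists (Hopkins et al. 2023; Asi, Ullman, and Zakynthinou 2023). These works start from a family of distributions or an estimator for the joint task. We start from arbitrary learners for the separate blocks and place no restriction on the law of any single block.

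**3. Making a Given Algorithm Purely Private.** Borgs et al. (2018) extend an algorithm that is private on some datasets to all datasets. Lin et al. (2025) remove $\delta$ by randomized post-processing, and Chen, Sridharan, and Steurer (2026) extend privacy by mixing with a dominating distribution.

The closest technique is the transcript envelope of Fitzsimons (2026), which uses likelihood-ratio moments for nearby datasets and a cruder bound for distant ones. Our analysis shares that outline. His query-release bounds grow with the logarithm of the record domain, which is at least of order $K$ for $K$ nontrivial independent blocks.

We also borrow three other ideas. Evaluating a black box only on subsets of the data appears in Fang, Dong, and Yi (2022) and Linder et al. (2025). Ghazi et al. (2023) use the fact that resampling $j$ records causes privacy loss of order $\sqrt j$. Our second algorithm builds on the analysis of the trimmed mean (Lugosi and Mendelson 2021).

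## 3 The Proposed Approach

Section 3.1 explains why two direct approaches fail. Section 3.2 gives the main construction, Section 3.3 treats pairwise correlations, and Section 3.4 returns to knowledge sharing.

**Assumption 1.** *Learner $M_k$ receives block $k$ of $n$ records and the earlier outputs $y_1,\dots,y_{k-1}$, and returns $y_k$ from a finite set. For every value of the earlier outputs, it is $\epsilon_k$-DP and its law does not depend on the order of the records.*

Let $p(y\mid X)$ be the probability of the joint output $y=(y_1,\dots,y_K)$ on a dataset $X$ of $n$ records. By pure privacy, its support $\mathcal Y$ does not depend on $X$. Put
$$V=\sum_k\epsilon_k^2>0,\qquad I=\log|\mathcal Y|.$$

We measure dependence through additive statistics.

**Definition 2.** *Let $\lambda\ge1$. Consider all $F(\mathbf x)=\sum_kf_k(x^{(k)})$, where $f_k$ takes values in an interval of length $c_k$. A law of $\mathbf x$ is*

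- *$\lambda$-concentrated if $\log\mathbb Ee^{F-\mathbb EF}\le\frac\lambda8\sum_kc_k^2$ for all such $F$;*
- *$\lambda$-correlated if $\operatorname{Var}F\le\frac\lambda4\sum_kc_k^2$ for all such $F$.*

*Let $\mathcal C(\lambda,r,w)$ be the set of mixtures of at most $r$ $\lambda$-concentrated laws, each with weight at least $w$.*

By Hoeffding's lemma, independent blocks are $1$-concentrated, and every law is $K$-concentrated. If the blocks fall into $\lambda$ groups, with independence inside each group, Hölder's inequality shows that the law is $\lambda$-concentrated. Blocks that are independent given a shared binary label belong to $\mathcal C(1,2,w)$, where $w$ is the frequency of the rarer label.

The second condition is weaker and involves only pairs of blocks. It holds whenever the matrix of maximal correlations between blocks has largest eigenvalue at most $\lambda$.

### 3.1 First Attempt: Repairing Advanced Composition

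Suppose all budgets equal $\epsilon_0$. There are two natural ways to seek a pure guarantee, and each meets an obstacle.

(A). *Removing $\delta$ costs too much.* Post-processing as in Lin et al. (2025) needs $\log(1/\delta)$ of order at least $I$. Advanced composition then gives $\epsilon_0\sqrt{KI}$. Since $I\ge K\log2$ for nontrivial learners, nothing is gained.

(B). *Typical datasets are not enough.* The extension of Borgs et al. (2018) needs a likelihood-ratio bound for every output. Consider noisy counts of $K$ independent fair bits. Two typical neighboring datasets differ in about $K/2$ counts, so some outputs have ratio $e^{\Omega(K\epsilon_0)}$.

**Overview of the proposed method.** For a fixed output $y$, the contribution of one record to $\log p(y\mid X)$ is an additive statistic with $c_k=\epsilon_k$. It is therefore usually of size $\sqrt{\lambda V}$. We keep $n$ spare records and test, separately for each $y$, whether every small set of records could be replaced by spares without much loss of likelihood. Outputs that fail lose weight. The replacement is optimized, so it can use spares from the right hidden class without identifying the classes.

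### 3.2 Building Block: Composition with Spare Records

Let $T_0=\{1,\dots,n\}$. For an $n$-element set $T\subseteq\{1,\dots,2n\}$, write $p_T(y)=p(y\mid\mathcal D_T)$ and $\rho(T)=|T\setminus T_0|$.

> **Algorithm 1** Composition with spare records.
>
> **Require:** a dataset $\mathcal D$ of $2n$ records, budget $\epsilon$, accuracy $\beta$.
>
> 1. Set $a=\epsilon/6$ and $J=I+\log(5/\beta)$.
> 2. For each $y\in\mathcal Y$ compute
> $$W(y)=\min_{R\subseteq\{1,\dots,2n\}}e^{3a|R|}\max\Big\{e^{-J},\ \max_{T:\,T\cap R=\emptyset}e^{-2a\rho(T)}p_T(y)\Big\},$$
> where an empty maximum is $0$.
> 3. **Return** $y$ with probability proportional to $W(y)$.

**Theorem 2.** *Let Assumption 1 hold, with $\epsilon\in(0,1]$ and $\beta\in(0,1)$. Algorithm 1, denoted $A$, is $\epsilon$-DP on all datasets. If the records are i.i.d. from a law in $\mathcal C(\lambda,r,w)$ and*
$$\epsilon^2\ge288(\lambda+r)V\log\frac{20n^2}{\beta},\qquad \epsilon wn\ge8\Big(I+\log\frac{5r}\beta\Big),\tag{1}$$
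*then*
$$\mathbb E_{\mathcal D}\,\mathrm{TV}\big(A(\mathcal D),\ p(\cdot\mid\mathcal D_{T_0})\big)\le\beta.$$

Thus every accuracy guarantee of the original learners, on the sample or on the population, carries over with extra failure probability $\beta$. The algorithm does not use $\lambda$, $r$ or $w$. They matter only for choosing the budgets $\epsilon_k$, and a wrong choice cannot harm privacy.

### 3.3 Composition under Pairwise Correlations

A variance bound allows rare records that influence all blocks at once. Such records must be trimmed. However, for a general learner, whether a record is an outlier depends on the output and on the other records. We therefore trim separately at each position of the input.

The $t$-trimmed mean of a list is the average that remains after discarding its $t$ largest and $t$ smallest entries.

> **Algorithm 2** Composition with nested trimming.
>
> **Require:** a dataset $\mathcal D$ of $N=64n$ records, budget $\epsilon$, parameter $J$.
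>
> 1. Set $t=\lceil8J/\epsilon\rceil$.
> 2. For each $y$, define $v$ on sequences $\mathbf i$ of distinct indices from $\{1,\dots,N\}$. If $\mathbf i$ has length $n$, set $v(\mathbf i)=\log p(y\mid\mathcal D_{\mathbf i})$. If it is shorter, let $v(\mathbf i)$ be the $t$-trimmed mean of $v(\mathbf i,i)$ over $i\notin\mathbf i$. Write $v_y(\mathcal D)$ for the value at the empty sequence.
> 3. **Return** $y$ with probability proportional to
> $$W(y)=\max_{\mathcal D'}\exp\big(v_y(\mathcal D')-\tfrac\epsilon2\,\mathrm{dist}(\mathcal D,\mathcal D')\big).$$

Call the learners *non-adaptive* if they ignore earlier outputs. In that case let $\mu_k$ be the law of the output of $M_k$ on $n$ i.i.d. records, and put $\mu=\mu_1\otimes\dots\otimes\mu_K$.

**Theorem 3.** *Let Assumption 1 hold with non-adaptive learners. Let $\epsilon\in(0,1]$, $\beta\in(0,1)$, $J\ge I+\log(200Kn/\beta)$ and $n\ge2J/\epsilon$. Algorithm 2, denoted $A$, is $\epsilon$-DP on all datasets. If the records are i.i.d. from a $\lambda$-correlated law, then with probability at least $1-\beta$ over $\mathcal D$, every $S\subseteq\mathcal Y$ satisfies*
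$$\Pr(A(\mathcal D)\in S\mid\mathcal D)\le e^\Gamma\big(\mu(S)+e^{-J}\big),\qquad\Gamma=19\sqrt{\frac{\lambda nVJ}\epsilon}+\frac{nV}8 .$$

To see the square-root law, suppose $J=\Theta(K)$ and $n=\lceil2J/\epsilon\rceil$, and take $\epsilon_k=c\epsilon/\sqrt{\lambda K}$ with $c\le1$. Then $\Gamma=O(cK)$. If each learner fails with probability at most $1/100$, then under $\mu$ more than a tenth of them fail with probability $e^{-\Omega(K)}$. For a small constant $c$, the corresponding probability for Algorithm 2 is at most $\beta+e^{-\Omega(K)}$.

A shared label correlates all blocks, and Theorem 3 has no hidden classes to absorb it. It does apply to a case-control design in which each record consists of one positive and one independent negative patient. If both conditional laws are $\lambda$-correlated, the Efron–Stein inequality shows that the pair is $2\lambda$-correlated.

### 3.4 Knowledge Sharing with Feature Splitting

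We now insert Algorithm 1 into the three stages of Guo et al. (2018).

**Source.** Apply Algorithm 1, with budget $\epsilon_s$, to the source's block learners and publish the models.

**Target, level 0.** Apply Algorithm 1, with budget $\epsilon_t$, to the target's block learners. These may depend on the published models.

**Target, level 1.** Train any $\epsilon_t$-DP combiner on a disjoint part of the target's data.

**Corollary 4.** *Let $\epsilon_s,\epsilon_t\le1$, and let both sets of block learners satisfy Assumption 1. The complete output is $\epsilon_s$-DP for the source and $\epsilon_t$-DP for the target. Suppose further that the two samples are independent and each meets the conditions of Theorem 2 with its own parameters, the target's for every source output. Then the output is within total variation $2\beta$ of the pipeline that runs every block learner directly with its budget $\epsilon_k$.*

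For example, the block learners may be private logistic regressions (Chaudhuri, Monteleoni, and Sarwate 2011), regularized in the target toward the source models (Kuzborskij and Orabona 2013). Rounding the weights to a $\gamma$-net of a ball of radius $B\ge\gamma$ contributes at most $\log(3B/\gamma)$ per feature to $I$. Feature importance enters through
$$\epsilon_k=\frac{q^{(k)}\epsilon}{\sqrt{288(\lambda+r)\log(20n^2/\beta)}},\qquad\sum_k\big(q^{(k)}\big)^2=1 .$$
The constraint on the sum of the weights has become a constraint on the sum of their squares.

## 4 Optimality

We test the constructions on the level-0 task. Block $k$ has a class $\mathcal H_k$ of at most $2^d$ models, where $d\ge1$ is an integer, and a loss $\ell_k(h,x^{(k)})\in[0,1]$. The excess risk of $h$ is
$$e_k(h)=\mathbb E\ell_k(h,x^{(k)})-\min_{h'\in\mathcal H_k}\mathbb E\ell_k(h',x^{(k)}).$$
An $\epsilon$-DP algorithm must output $h_1,\dots,h_K$ with $\mathbb E\frac1K\sum_ke_k(h_k)\le\alpha$ for every law in a given family. Let $N^*$ be the number of i.i.d. records needed, in the worst case over domains, classes and losses.

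**Theorem 5.** *Let $0<\epsilon\le1$, $0<\alpha\le1/8$ and $1\le\lambda\le K$.*

*(a) For arbitrary laws,*
$$N^*=\Theta\Big(\frac d{\alpha^2}+\frac{Kd}{\alpha\epsilon}\Big).$$

*(b) For $\lambda$-correlated laws with $\lambda\ge2$,*
$$N^*=\tilde\Theta\Big(\frac d{\alpha^2}+\min\Big\{\frac{Kd}{\alpha\epsilon},\ \frac{\lambda d}{\alpha^2\epsilon}+\frac{Kd}\epsilon\Big\}\Big).$$

*(c) For $\mathcal C(\lambda,r,w)$, where either $r=w=1$, or $2\le r=O(\lambda)$ and $w\le1/2$,*
$$N^*=\tilde\Theta\Big(\frac d{\alpha^2}+\min\Big\{\frac{Kd}{\alpha\epsilon},\ \frac{\sqrt{\lambda K}\,d}{\alpha\epsilon}+\frac{Kd}{w\epsilon}\Big\}\Big).$$

*The hidden factors are polylogarithmic in $K,d,1/\alpha,1/\epsilon,1/w$ and occur only in the upper bounds.*

Part (a) is the standard rate from dividing the budget, included for comparison. When $K\approx\alpha^{-2}$ and $\epsilon,\lambda,w$ are constants, it is of order $d/\alpha^3$. Parts (b) and (c) then give $\tilde\Theta(d/\alpha^2)$, the cost of learning a single block without privacy.

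Part (c) also shows that the factor $\sqrt{\lambda K}$ and the requirement $n\gtrsim I/(w\epsilon)$ in Theorem 2 cannot be improved in general by more than logarithms.

## 5 Conclusion and Future Works

Feature splitting can yield a polynomial saving under pure differential privacy. The saving is available for general learners with finite outputs, and its size is governed by the dependence between blocks and by the rarest subpopulation.

The results are information-theoretic. Both algorithms need the learners' output probabilities and take exponential time, so efficient versions for particular learners remain to be found. We have not determined the optimal dependence on $r$ when $r\gg\lambda$. We also do not claim that a stack always beats an unsplit model, since this depends on interactions between the blocks.

## References

- Acharya, J.; Sun, Z.; and Zhang, H. 2021. Differentially private Assouad, Fano, and Le Cam. *ALT*.
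- Asi, H.; Ullman, J.; and Zakynthinou, L. 2023. From robustness to privacy and back. *ICML*.
- Borgs, C.; Chayes, J.; Smith, A.; and Zadik, I. 2018. Private algorithms can always be extended. arXiv:1810.12518.
- Bun, M.; Kamath, G.; Steinke, T.; and Wu, Z. S. 2019. Private hypothesis selection. *NeurIPS*.
- Bun, M.; Nissim, K.; and Stemmer, U. 2016. Simultaneous private learning of multiple concepts. *ITCS*.
- Bun, M., and Steinke, T. 2016. Concentrated differential privacy: Simplifications, extensions, and lower bounds. arXiv:1605.02065.
- Chaudhuri, K.; Monteleoni, C.; and Sarwate, A. D. 2011. Differentially private empirical risk minimization. *JMLR* 12.
- Chen, H.; Sridharan, D. N.; and Steurer, D. 2026. Pure privacy for structured problems in polynomial time. arXiv:2612.34609.
- Dwork, C.; McSherry, F.; Nissim, K.; and Smith, A. 2006. Calibrating noise to sensitivity in private data analysis. *TCC*.
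- Dwork, C.; Rothblum, G.; and Vadhan, S. 2010. Boosting and differential privacy. *FOCS*.
- Fang, J.; Dong, W.; and Yi, K. 2022. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. *CCS*.
- Fitzsimons, J. 2026. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
- Ghazi, B.; Kamath, P.; Kumar, R.; Manurangsi, P.; Meka, R.; and Zhang, C. 2023. User-level differential privacy with few examples per user. *NeurIPS*.
- Guo, X.; Yao, Q.; Tu, W.; Chen, Y.; Dai, W.; and Yang, Q. 2018. Privacy-preserving transfer learning for knowledge sharing. Preprint.
- Hardt, M., and Talwar, K. 2010. On the geometry of differential privacy. *STOC*.
- Hopkins, S.; Kamath, G.; Majid, M.; and Narayanan, S. 2023. Robustness implies privacy in statistical estimation. *STOC*.
- Kamath, G.; Singhal, V.; and Ullman, J. 2020. Private mean estimation of heavy-tailed distributions. *COLT*.
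- Kuzborskij, I., and Orabona, F. 2013. Stability and hypothesis transfer learning. *ICML*.
- Lin, Y.; Wang, E.; Ma, Y.-A.; and Wang, Y.-X. 2025. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.
- Linder, E.; Raskhodnikova, S.; Smith, A.; and Steinke, T. 2025. Privately evaluating untrusted black-box functions. arXiv:2503.19268.
- Lugosi, G., and Mendelson, S. 2021. Robust multivariate mean estimation: The optimality of trimmed mean. *Annals of Statistics* 49.
- McSherry, F., and Talwar, K. 2007. Mechanism design via differential privacy. *FOCS*.
- Singhal, V. 2023. A polynomial time, pure differentially private estimator for binary product distributions. arXiv:2304.06787.

## Appendix

### A Proof of Theorem 2

**Privacy.** Let $\mathcal D'$ differ from $\mathcal D$ in record $i$, and let $R$ attain the minimum defining $W(y)$ on $\mathcal D$. Use $R\cup\{i\}$ on $\mathcal D'$. Every $T$ avoiding this set also avoids $R$, and has the same $p_T(y)$ on both datasets. Hence $W_{\mathcal D'}(y)\le e^{3a}W_{\mathcal D}(y)$, and symmetrically. After normalization, the probabilities differ by a factor of at most $e^{6a}=e^\epsilon$.

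**Setup for accuracy.** Put $L=\log(20n^2/\beta)$. Condition (1) and $a\le1$ give
$$a^2\ge8(\lambda+r)VL,\qquad a\ge4\lambda V.\tag{2}$$
Generate each record by first drawing its mixture class, and condition on all $2n$ classes. The records are then independent, each with a $\lambda$-concentrated law. Until Step 3, expectations are conditional on the classes. The *profile* of a set $T$ is the vector counting its members in each class.

**Lemma 6.** *Let $j\ge1$. If $T,T'$ have the same profile and $|T\setminus T'|\le2j$, then*
$$\mathbb E\sum_yp_T(y)\,\mathbf 1\{p_T(y)>e^{aj}p_{T'}(y)\}\le e^{-jL}.$$

*Proof.* Fix $y$ and condition also on the records in $T\cap T'$. Then $H=\log p_T(y)$ is a function of $m=|T\setminus T'|$ independent records. It is a sum of $K$ terms. Term $k$ depends only on their $k$th blocks and changes by at most $\epsilon_k$ when one record changes. This holds for adaptive learners too, because $y$ is fixed.

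Reveal the $m$ records in turn. Given the past, each increment of the Doob martingale of $H$ is a centered additive statistic of the new record, with $c_k=\epsilon_k$. Definition 2, applied to multiples of the increments, gives
$$\mathbb Ee^{u(H-\mathbb EH)}\le e^{u^2m\lambda V/8}\qquad(u\in\mathbb R).$$
By order invariance and equality of profiles, $\log p_{T'}(y)$ is an independent copy of $H$. So for $s\ge1$,
$$\mathbb E\big[p_T(y)^{1+s}p_{T'}(y)^{-s}\big]\le e^{\mathbb EH}e^{((1+s)^2+s^2)m\lambda V/8}\le\mathbb E[p_T(y)]\,e^{2js^2\lambda V},$$
where the last step uses Jensen's inequality and $m\le2j$. Sum over $y$ and average over the common records.

The indicator in the lemma is at most $e^{-saj}(p_T/p_{T'})^s$. The required expectation is therefore at most $e^{2js^2\lambda V-saj}$. Take $s=a/(4\lambda V)$, which is at least $1$ by (2). The bound becomes $e^{-ja^2/(8\lambda V)}\le e^{-jL}$. ∎

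**Lemma 7.** *For every dataset and every $T$,*
$$\sum_y\big(e^{-a\rho(T)}p_T(y)-p_{T_0}(y)\big)_+\le e^{-a^2/(2V)}.$$

*Proof.* Let $j=\rho(T)$, which we may assume is positive. After reordering, the two inputs differ in $j$ records. The conditional output probabilities of learner $k$ thus have log-ratio at most $j\epsilon_k$ in absolute value. Applying Proposition 1 to $y_K,\dots,y_1$ in turn gives
$$\sum_yp_T^tp_{T_0}^{1-t}\le e^{t(t-1)j^2V/2}\qquad(t\ge1).$$
For positive $u,u'$ we have $(u-u')_+\le u^t(u')^{1-t}$. The sum in the lemma is therefore at most $e^{-taj+t(t-1)j^2V/2}$. If $a\ge jV$, take $t=a/(jV)$. Otherwise take $t=1$ and use $aj>a^2/V$. ∎

**Step 1: $W$ adds little mass.** For each attainable profile $\pi$, fix a set $T_\pi$ with that profile and smallest $\rho$. This choice depends only on the classes. If $T$ has profile $\pi(T)$, then
$$\rho(T_{\pi(T)})\le\rho(T),\qquad|T\setminus T_{\pi(T)}|\le2\rho(T).$$
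For each $y$, either $p_T>e^{a\rho(T)}p_{T_{\pi(T)}}$, or $e^{-2a\rho(T)}p_T\le e^{-a\rho(T_{\pi(T)})}p_{T_{\pi(T)}}$. Taking $R=\emptyset$ in the definition of $W$ gives
$$W\le p_{T_0}+e^{-J}+\sum_\pi\big(e^{-a\rho(T_\pi)}p_{T_\pi}-p_{T_0}\big)_++\sum_{T\ne T_0}p_T\mathbf 1\{p_T>e^{a\rho(T)}p_{T_{\pi(T)}}\}.$$
Let $\eta_1$ be the sum over $y$ of the last three terms, so that $\sum_yW(y)\le1+\eta_1$.

- The first contributes $|\mathcal Y|e^{-J}=\beta/5$.
- There are at most $(n+1)^r$ profiles. By Lemma 7 and (2), the second contributes at most $(n+1)^re^{-4rL}\le\beta/5$.
- At most $n^{2j}$ sets have $\rho(T)=j$. By Lemma 6, the third has expectation at most $\sum_{j\ge1}(n^2e^{-L})^j\le\beta/5$.

Thus $\mathbb E\eta_1\le3\beta/5$.

**Step 2: $W$ removes little mass.** Put $h=J/(3a)=2J/\epsilon$. Suppose each class has at least $h$ members among the spares $n+1,\dots,2n$.

For $1\le|R|<h$, form $T(R)$ from $T_0$ by replacing the members of $R\cap T_0$ with distinct spares of the same classes outside $R$. This is possible because each class has at least $h-|R\setminus T_0|>|R\cap T_0|$ spares outside $R$. Make the choice depend only on the classes. Then $T(R)$ avoids $R$, has the profile of $T_0$, and satisfies $\rho(T(R))\le|R|$.

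Call $y$ *good* if $p_{T_0}(y)\le e^{a|R|}p_{T(R)}(y)$ for all these $R$. Let $\eta_2$ be the $p_{T_0}$-mass of the other outputs. By Lemma 6,
$$\mathbb E\eta_2\le\sum_{j\ge1}(2ne^{-L})^j\le\beta/5.$$
For good $y$, every $R$ gives a value of at least $p_{T_0}(y)$ in the definition of $W$:

- For $R=\emptyset$, use $T=T_0$.
- For $1\le|R|<h$, use $T(R)$. The value is at least $e^{3a|R|}e^{-2a|R|}e^{-a|R|}p_{T_0}(y)$.
- For $|R|\ge h$, the value is at least $e^{3a|R|-J}\ge1$.

So $W(y)\ge p_{T_0}(y)$ for good $y$.

**Step 3: conclusion.** Under the supposition of Step 2, the algorithm gives each good $y$ probability at least $p_{T_0}(y)/(1+\eta_1)$. Hence
$$\mathrm{TV}(A(\mathcal D),p_{T_0})\le1-\frac{1-\eta_2}{1+\eta_1}\le\eta_1+\eta_2,$$
which has expectation at most $4\beta/5$. By (1), $wn/2\ge h$. A Chernoff bound shows that the supposition fails with probability at most $re^{-wn/8}\le\beta/5$. ∎

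### B Proof of Theorem 3

**Privacy.** By the triangle inequality, changing one record changes each $W(y)$ by a factor of at most $e^{\epsilon/2}$. Normalizing gives $\epsilon$-DP.

**Setup for accuracy.** Let $P$ be the law of a record. Put
$$\sigma^2=\lambda V/4,\qquad\kappa=4\sigma\sqrt{N/t},\qquad m(y)=\mathbb E_{X\sim P^n}\log p(y\mid X).$$
The hypotheses give $4\log(KN)\le t\le9J/\epsilon\le N/8$.

Fix $y$. For an index sequence $\mathbf i$ of length $j\le n$, let $g(\mathbf i)$ be the expectation of $\log p(y\mid\cdot)$ when the first $j$ records are $\mathcal D_{\mathbf i}$ and the others are fresh draws from $P$. Thus $g(\emptyset)=m(y)$. For $j<n$ and $i\notin\mathbf i$, set
$$\Delta_i=g(\mathbf i,i)-g(\mathbf i).$$
Given $\mathcal D_{\mathbf i}$, these are i.i.d. centered additive statistics with $c_k=\epsilon_k$. So $\operatorname{Var}\Delta_i\le\sigma^2$ and $|\Delta_i|\le\sum_k\epsilon_k\le2\sigma\sqrt K$.

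**Step 1: almost all sequences are regular.** Let $\bar\Delta_i$ be $\Delta_i$ clipped to $[-\kappa,\kappa]$. Call $\mathbf i$ *regular* if

1. at most $t/2$ indices $i\notin\mathbf i$ have $|\Delta_i|>\kappa$, and
2. $\big|\sum_{i\notin\mathbf i}\bar\Delta_i\big|\le t\kappa$.

The count in the first condition has mean at most $N\sigma^2/\kappa^2=t/16$. That condition therefore fails with probability at most $(e/8)^{t/2}\le e^{-t/2}$.

The sum in the second condition has mean at most $N\sigma^2/\kappa=t\kappa/16$ in absolute value, and variance at most $t\kappa^2/16$. Its centered terms are bounded by $2\kappa$. Bernstein's inequality, with deviation $15t\kappa/16$, bounds the failure probability by $2e^{-t/2}$.

Now apply Markov's inequality and a union bound over $y$ and $j$. With probability at least $1-3n|\mathcal Y|e^{-t/4}\ge1-\beta$, for every $y$ and every $j<n$, at most a fraction $e^{-t/4}$ of the sequences of length $j$ are irregular. Fix such a dataset $\mathcal D$.

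**Step 2: nested trimming is robust.** We claim that for every $y$,
$$\mathrm{dist}(\mathcal D,\mathcal D')\le t/2\quad\Longrightarrow\quad|v_y(\mathcal D')-m(y)|\le E:=50n\sigma\sqrt{t/N}.\tag{3}$$

We use an elementary fact. Delete any $t$ entries from a list, and then delete the $t$ smallest remaining entries. The average of the survivors is at least the $t$-trimmed mean of the original list. Indeed, the $l$th largest survivor is at least the $(l+t)$th largest original entry.

Let $v'$ be the values of Algorithm 2 on $\mathcal D'$, while $g$ and regularity still refer to $\mathcal D$. Grow a random index sequence from the empty one as follows. At $\mathbf i$, delete $t$ unused indices. Include among them all indices where the datasets differ and, if $\mathbf i$ is regular, all those with $|\Delta_i|>\kappa$. Then delete the $t$ remaining indices with smallest $v'(\mathbf i,i)$. Append a uniformly random survivor. Deletions apply to the current step only.

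By the elementary fact, $v'$ is a submartingale along this path. The path avoids the changed records, so $v'=g$ at its end. Hence $v_y(\mathcal D')$ is at most $m(y)$ plus the sum of the expected increments of $g$.

At a regular sequence, no survivor is clipped, and the survivors' increments sum to at most $t\kappa+2t\kappa$. There are at least $N/4$ survivors. The conditional expected increment is thus at most $12t\kappa/N=48\sigma\sqrt{t/N}$.

The probability that the path visits a given sequence is at most its probability under uniform sampling without replacement, multiplied by
$$(1-4t/N)^{-n}\le e^{8tn/N}=e^{t/8}.$$
At each step, the current sequence is therefore irregular with probability at most $e^{-t/8}$. This adds at most $2\sigma\sqrt Ke^{-t/8}\le2\sigma/\sqrt N$ to the expected increment.

Summing over the $n$ steps proves the upper bound in (3). The lower bound follows by negating all values, since regularity is symmetric and the trimmed mean is odd.

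**Step 3: conclusion.** Always $v_y(\mathcal D')\le0$. So datasets at distance greater than $t/2$ contribute at most $e^{-\epsilon t/4}\le e^{-2J}$ to $W(y)$. With (3), this gives
$$e^{m(y)-E}\le W(y)\le e^{m(y)+E}+e^{-2J}.$$
The learners are non-adaptive, so $m(y)=\sum_km_k(y_k)$, where $m_k(y_k)$ is the expected log-probability of $y_k$ under $M_k$. Jensen's inequality and the bounded-differences bound on moment generating functions give
$$e^{m_k(y_k)}\le\mu_k(y_k)\le e^{m_k(y_k)+n\epsilon_k^2/8}.$$
Consequently,
$$\sum_yW(y)\ge e^{-E-nV/8},\qquad\sum_{y\in S}W(y)\le e^E\mu(S)+e^{-J}.$$
Divide, and note that $2E=\frac{25}4\sqrt{\lambda nVt}\le19\sqrt{\lambda nVJ/\epsilon}$. ∎

### C Proof of Corollary 4

For the source, everything after its release is post-processing. Each target record enters only one of the two levels, and that level is $\epsilon_t$-DP given all earlier outputs. This proves privacy.

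For accuracy, use Theorem 2 to couple the source releases of the two pipelines, except with probability $\beta$. When they agree, the target sample is still independent of that release. So the level-0 outputs can be coupled, except with further probability $\beta$. Then use the same level-1 data and randomness in both pipelines. ∎

### D Proof of Theorem 5

**Upper bounds.** On block $k$, use the exponential mechanism (McSherry and Talwar 2007), which selects $h$ with probability proportional to $\exp(-\frac{\epsilon_0}2\sum_{i\le n}\ell_k(h,x_i^{(k)}))$. It is $\epsilon_0$-DP, order-invariant and non-adaptive. Here $I\le Kd$ and $V=K\epsilon_0^2$.

Bound the normalizer below by the weight of a population minimizer and apply Hoeffding's lemma. This gives $\mu_k(h)\le\exp(-n\epsilon_0e_k(h)/2+n\epsilon_0^2/8)$. Therefore
$$\mathbb E_{h\sim\mu_k}e^{n\epsilon_0e_k(h)/2}\le e^{d+n\epsilon_0^2/8}.\tag{4}$$

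*Parts (a) and (c).* Take $\epsilon_0=8d/(\alpha n)$ and $n\ge8d/\alpha^2$. By (4) and Jensen's inequality, each expected excess risk is at most $2d/(n\epsilon_0)+\epsilon_0/4\le\alpha/2$.

Basic composition applies once $n\ge8Kd/(\alpha\epsilon)$. This proves the upper bound in (a) and the first branch of each minimum. Alternatively, apply Theorem 2 with $\beta=\alpha/2$. Condition (1) holds for
$$n=\tilde O\Big(\frac d{\alpha^2}+\frac{\sqrt{(\lambda+r)K}\,d}{\alpha\epsilon}+\frac{Kd}{w\epsilon}\Big),$$
and the expected average excess risk is at most $\alpha/2+\beta=\alpha$.

*Part (b).* Take $\beta=\alpha^2$, $J=Kd+\log(200Kn/\beta)$ and $\epsilon_0=12J/(\alpha Kn)$. For a large constant $C$, choose
$$n\ge\max\Big\{\frac{2J}\epsilon,\ \frac{C\lambda J}{\alpha^2\epsilon K}\Big\}.$$
This is possible with $n=\tilde O(Kd/\epsilon+\lambda d/(\alpha^2\epsilon))$. Then $nV\le144\epsilon J/(C\lambda)$, so $\Gamma\le J/2$.

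Let $S=\{\sum_ke_k(h_k)>K\alpha/2\}$. By (4) and Markov's inequality,
$$\mu(S)\le e^{Kd+nV/8-3J}\le e^{-J}.$$
By Theorem 3, the output lies in $S$ with probability at most $\beta+2e^{-J/2}\le\alpha/2$. The expected average excess risk is at most $\alpha$.

**Lower bounds.** We use a coupling form of the packing argument, as in Acharya, Sun, and Zhang (2021). Each block is a pair $(u,b)\in\{1,\dots,d\}\times\{\pm1\}$. Models are vectors $h\in\{\pm1\}^d$, and the loss is $\mathbf 1\{h_u\ne b\}$.

Let $P_0$ be the uniform law. For $\mathbf s\in\{\pm1\}^{K\times d}$, let $Q_{\mathbf s}$ have independent blocks, with block $k$ taking the value $(u,b)$ with probability $(1+\tau bs_{k,u})/(2d)$. Set
$$P_{\mathbf s}=(1-\theta)P_0+\theta Q_{\mathbf s},\qquad\theta,\tau\in(0,1],\qquad\theta\tau=\gamma:=4\alpha.$$
Under $P_{\mathbf s}$, the excess risk $e_k(h)$ is $\gamma$ times the fraction of $u$ with $h_u\ne s_{k,u}$.

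Draw $\mathbf s$ uniformly. An algorithm with risk at most $\alpha$ gets at most a quarter of the signs wrong on average. By independence of the signs, the binary Fano inequality and concavity of entropy, its output has mutual information at least $Kd/8$ with $\mathbf s$.

On the other hand, privacy gives $\mathrm{KL}(A(\mathcal D)\,\|\,A(\mathcal D'))\le\epsilon\,\mathrm{dist}(\mathcal D,\mathcal D')$. Couple $N$ records from $P_{\mathbf s}$ optimally with $N$ records from $P_0$. By convexity of KL divergence, the mutual information is at most $\epsilon N\max_{\mathbf s}\mathrm{TV}(P_{\mathbf s},P_0)$. Since $\mathrm{KL}(Q_{\mathbf s}\|P_0)\le K\tau^2$, Pinsker's inequality yields
$$N\ge\frac{Kd}{8\epsilon\,\theta\min\{1,\tau\sqrt K\}}.\tag{5}$$

It remains to check the dependence. The means of an additive statistic under $P_0$ and $Q_{\mathbf s}$ differ by at most $\frac\tau2\sum_kc_k\le\frac\tau2\sqrt{K\sum_kc_k^2}$. Condition on the mixture component. Hoeffding's lemma then shows that $P_{\mathbf s}$ is $(1+K\tau^2/4)$-concentrated. The law of total variance shows that it is $(1+\theta K\tau^2)$-correlated. We make five choices of parameters.

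1. Take $\theta=1$. The blocks are independent, so this law belongs to every family considered. By (5), $N\ge\frac18\max\{Kd/\epsilon,\ \sqrt Kd/(\gamma\epsilon)\}$. The mutual information is also at most $NK\gamma^2$, so $N\ge d/(8\gamma^2)$.
2. Take $\theta=\gamma$. Then $N\ge Kd/(8\gamma\epsilon)$. With choice 1, this proves (a).
3. For $\lambda\ge2$, take $\theta=\max\{\gamma,2K\gamma^2/\lambda\}$. If $\theta\le1$, the law is $\lambda$-correlated and $N\ge\frac18\min\{Kd/(\gamma\epsilon),\ \lambda d/(2\gamma^2\epsilon)\}$. If $\theta>1$, this bound already follows from choice 1. Together these prove (b).
4. For $\lambda\ge2$, take $\tau=\sqrt{\lambda/K}$. If $\tau\ge\gamma$, the law is $\lambda$-concentrated and $N\ge\sqrt{\lambda K}\,d/(8\gamma\epsilon)$. If $\tau<\gamma$ or $\lambda<2$, this bound follows from choice 1 up to a constant.
5. For $r\ge2$ and $w\le1/2$, take $\theta=\max\{w,\gamma\}\le1/2$. The law is a mixture of two product laws with weights at least $w$. So $N\ge\frac18\min\{Kd/(w\epsilon),\ Kd/(\gamma\epsilon)\}$.

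Choices 1, 4 and 5 prove (c). ∎
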